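# Removing δ from the Private Release of Embedding Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Text embeddings are often released under Lipschitz (metric) privacy, either in its pure form or with an additive slack $\delta$. In local differential privacy such slack is known to be essentially useless. We determine what it is worth for embeddings. Every $(\epsilon,\delta)$-Lipschitz private mechanism on $\mathbb{R}^d$ is within total variation distance $O(\sqrt\delta\log(2d))$ of a pure mechanism whose privacy parameter is larger by a factor $O(1+\sqrt{d/\log(1/\delta)})$. This factor is optimal, and a random projection followed by noise attains it. On subsets of $\mathbb{R}^d$, a Gaussian width replaces $\sqrt d$ in the upper bound. For an arbitrary metric on $n$ words and $\delta\ll 1/\log n$, a factor $O(\sqrt{\log n})$ suffices for any constant total variation distance, and this too cannot be improved in general. As an application, we find the optimal error of mean estimation under Lipschitz privacy.

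## 1 Introduction

Local differential privacy (LDP) makes all pairs of inputs equally hard to distinguish, which leaves little room to preserve the meaning of a word. Work on text therefore uses Lipschitz privacy (Chatzikokolakis et al., 2013), where the permitted privacy loss grows with the distance between embeddings.

Feyisetan et al. (2020) obtain pure Lipschitz privacy by adding noise to the embedding. The PRIVEMB algorithm of Feyisetan and Kasiviswanathan (2021) first applies a random projection. It needs less noise, but its guarantee has $\delta>0$. That particular $\delta$ is easy to remove. It stands for the chance that the projection stretches some pair of embeddings, so one can redraw the projection until no pair is stretched. In LDP, $\delta$ can always be removed at a constant-factor cost in $\epsilon$ (Bun et al., 2018). This suggests our question:

*By what factor must $\epsilon$ grow so that every $(\epsilon,\delta)$-Lipschitz private mechanism can be replaced by a pure one with nearly the same output distributions?*

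Such a replacement preserves utility for every downstream task at once. On $\mathbb{R}^d$ we show that the answer is
$$\Theta\Big(1+\sqrt{d/\log(1/\delta)}\Big)$$
(Propositions 5 and 8). Thus $\delta$ has real value in high dimension. The extremal mechanism is a variant of PRIVEMB that projects onto a single random direction.

Embeddings are also compared in hyperbolic, Manhattan and earth mover metrics. For an arbitrary metric on $n$ words, our geometric argument gives a factor linear in $\log n$. By using the mechanism's own outputs in place of the geometry, we reduce this to $O(\sqrt{\log n})$ at constant total variation distance. This is tight when $\delta$ is a sufficiently large inverse power of $\log n$ (Propositions 7 and 9).

### 1.1 Related Work

The closest result is the equivalence of pure and approximate non-interactive LDP (Bun et al., 2018; see Cheu and Ullman, 2021, for a total variation form). It corresponds to the metric in which all distances are equal. Lin et al. (2025) remove $\delta$ from differentially private mechanisms by post-processing, which requires $\log(1/\delta)$ to be at least of the order of the output dimension. Our bounds do not depend on the output space.

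Relaxations of Lipschitz privacy also appear in Fernandes et al. (2021), Liang and Yi (2023) and Imola et al. (2024). Boedihardjo et al. (2024) study the best accuracy of pure mechanisms. We know of no earlier bound on the cost of removing $\delta$ in terms of the geometry of the inputs.

Several of our tools have precedents. Lipschitz envelopes of densities were used by Borgs et al. (2018) to extend private algorithms, and by Fitzsimons (2026) for query release. Medians over Gaussian perturbations are used in certified robustness (Chiang et al., 2020). The chain-rule bound on Bayesian prediction is classical (Yang and Barron, 1999). Our lower bounds use the designs of Nisan and Wigderson (1994) and the Fisher information method of Barnes et al. (2020). A geometric analogue of our $\sqrt{\log n}$ factor appears in Matoušek and Rabinovich (2001).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $g$ for a standard Gaussian vector, and $\mathrm{TV}$ and $\mathrm{KL}$ for total variation distance and relative entropy. The letters $C,c$ denote positive absolute constants. Unless stated otherwise, $0<\delta\le 1/2$ and $L=\ln(1/\delta)$.

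### 2.1 Background on Lipschitz Privacy

For distributions with densities $p,q$ and for $a\ge0$, let
$$D_a(p\|q)=\int (p-e^aq)_+=\sup_U\,\big(p(U)-e^aq(U)\big).$$

**Definition 1** (Lipschitz privacy)**.** A mechanism $\mathcal A$ on a metric space $(\mathcal X,\rho)$ is *$(\epsilon,\delta)$-Lipschitz private* if $D_{\epsilon\rho(x,y)}(\mathcal A(x)\|\mathcal A(y))\le\delta$ for all $x,y\in\mathcal X$. It is *pure* if $\delta=0$.

This is the definition of Feyisetan and Kasiviswanathan (2021). Public randomness counts as part of the output. The same $\delta$ applies at every distance, unlike in group privacy for ordinary approximate differential privacy, and our proofs use this. The definition implies
$$\mathrm{TV}(\mathcal A(x),\mathcal A(y))\le\epsilon\rho(x,y)+\delta.\tag{1}$$

**Definition 2** (Closeness)**.** Mechanisms $\mathcal A$ and $\mathcal B$ are *$\eta$-close* if $\mathrm{TV}(\mathcal A(x),\mathcal B(x))\le\eta$ for every $x\in\mathcal X$.

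**Theorem 1** (Kairouz et al., 2015)**.** *If $D_s(P\|Q)\le\delta$ and $D_s(Q\|P)\le\delta$, then $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$ for distributions satisfying $e^{-s}Q'\le P'\le e^sQ'$.*

### 2.2 Gaussian Width and Concentration

The Gaussian width of $T\subset\mathbb{R}^d$ is $\omega(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$. We apply it to normalized differences.

**Definition 3** (Local width)**.** For $x\in\mathcal X\subseteq\mathbb{R}^d$, let $T_x=\{0\}\cup\{(y-x)/\|y-x\|:y\in\mathcal X,\ y\ne x\}$. The *local width* of $\mathcal X$ is $w(\mathcal X)=\sup_{x}\omega(T_x)$.

We always have $w\le\sqrt d$. A vocabulary of $n$ words has $w\le\sqrt{2\ln n}$, and the $s$-sparse vectors have $w=O(\sqrt{s\log(2d/s)})$.

**Theorem 2** (see Ledoux, 2001; Vershynin, 2018)**.**

(a) *If $T$ lies in the unit ball, then $\Pr[\sup_{u\in T}\langle g,u\rangle>\omega(T)+s]\le e^{-s^2/2}$ for $s\ge0$.*

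(b) *If $T$ contains $M$ points at pairwise distance at least $r$, then $r\sqrt{\ln M}\le C\omega(T)$.*

(c) *If $d\ge2$, $V$ is uniform on a sphere of radius $R$ in $\mathbb{R}^d$, and $f$ is Lipschitz on that sphere, then $\mathrm{Var}f(V)\le\frac{R^2}{d-1}\mathbb E\|\nabla f(V)\|^2$.*

## 3 Our Approach

Let $p_y$ be the density of $\mathcal A(y)$. Normalizing the envelope $\sup_y e^{-\epsilon\rho(x,y)}p_y$ gives a pure mechanism whenever the envelope is integrable. However, each $y$ can add mass up to $\delta$, so on $n$ words this argument needs $\delta\ll1/n$.

We avoid the union bound by first capping each $p_y$ at a multiple of the pointwise median of a random *reference density*. Nearby inputs draw their references from overlapping distributions. One expectation at $x$ then controls the caps of all neighbors of $x$, however many there are. All proofs are in the supplementary material.

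Fix a rate $\kappa\ge\epsilon$, a number $a_0>0$ and an integer $J\ge1$. For $j\ge0$ put
$$a_j=2^ja_0,\qquad r_j=4a_j/\kappa .$$
Let $Y\subseteq\mathcal X$ be a maximal set with pairwise distances greater than $r_0$. It is countable in all our applications, so the distributions $\mathcal A(y)$, $y\in Y$, have densities $p_y$ with respect to one measure.

For each level $1\le j\le J$ and each $y\in Y$, we will specify the law $\mu_{j,y}$ of a random probability density $\nu$. Level $j$ has *overlap* $b_j>0$ if, for all events $E$ and all $x,y\in Y$ with $\rho(x,y)\le r_j$,
$$\mu_{j,y}(E)\ge\tfrac12\quad\Longrightarrow\quad\mu_{j,x}(E)\ge b_j .$$

> **Algorithm 1: PURIFY**
>
> **Input:** $x\in\mathcal X$, the densities $p_y$, and the laws $\mu_{j,y}$
>
> 1. Let $\mathrm{med}_{j,y}(z)$ be the smallest median of $\nu(z)$ for $\nu\sim\mu_{j,y}$.
> 2. Let $\tilde p_y=\min\{p_y,\ \min_{1\le j\le J}e^{a_j}\mathrm{med}_{j,y}\}$ for $y\in Y$.
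> 3. Let $q_x=\sup_{y\in Y}e^{-\kappa\rho(x,y)}\tilde p_y$.
>
> **Release** a sample from the density $q_x/\int q_x$.

Call a family $(q_x)_{x\in\mathcal X}$ of nonnegative functions *$\kappa$-smooth* if $q_x\le e^{\kappa\rho(x,x')}q_{x'}$ for all $x,x'$. The family in Step 3 is $\kappa$-smooth by the triangle inequality.

**Claim 3.** *Let $\mathcal A$ be $(\epsilon,\delta)$-Lipschitz private. Let $(q_x)$ be any $\kappa$-smooth family with $\int|q_y-p_y|\le\gamma<1$ for all $y\in Y$. Then sampling from $q_x/\int q_x$ is $(2\kappa,0)$-Lipschitz private and $(\gamma+12a_0+\delta)$-close to $\mathcal A$.*

**Lemma 4.** *In Algorithm PURIFY, every $x\in Y$ satisfies*
$$\int|q_x-p_x|\le\sum_{j=1}^J\mathbb E_{\nu\sim\mu_{j,x}}\Big[2D_{a_j}(p_x\|\nu)+\frac{e^{-a_j}}{b_j}D_{a_j}(\nu\|p_x)\Big]+F_x,$$
*where $F_x=\sum_{y\in Y:\,\rho(x,y)>r_J}e^{-\kappa\rho(x,y)}$.*

## 4 Analysis of Alg. PURIFY

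It remains to choose the references.

### 4.1 Guarantee for Euclidean Embeddings

Here we add Gaussian noise to the input, round to the nearest point $W\in Y$, and take $\nu=p_W$. Lemma 4 tolerates an overlap as small as a power of $\delta$. We can therefore use noise of standard deviation only about $r_j/\sqrt L$, which yields the dependence on $\delta$ below.

**Proposition 5.** *Let $\mathcal X\subseteq\mathbb{R}^d$ have local width $w$. Every $(\epsilon,\delta)$-Lipschitz private mechanism on $\mathcal X$ is $C\sqrt\delta\ln(2+w)$-close to an $(\epsilon',0)$-Lipschitz private mechanism, where*
$$\epsilon'=32\epsilon\Big(\sqrt2+\frac{w}{\sqrt{\ln(1/\delta)}}\Big).$$

The set $\mathcal X$ may be infinite and unbounded.

### 4.2 Guarantees for Arbitrary Metrics

Choosing $W$ by the exponential mechanism gives a first bound for every finite metric.

**Proposition 6.** *On any metric space of $n\ge2$ points, every $(\epsilon,\delta)$-Lipschitz private mechanism is $C\sqrt\delta\ln(2+\ln n)$-close to an $(\epsilon',0)$-Lipschitz private mechanism with $\epsilon'=64\epsilon(1+(\ln n)/L)$.*

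To recover a square root, we run $\mathcal A$ several times on the input and let $\nu$ be the Bayesian prediction of its next output. The number of runs halves from one level to the next. All runs together reveal at most $\ln n$ nats about the input, and this single budget pays for every level.

**Proposition 7.** *Let $n\ge2$, $0<\eta<1$ and $\delta\le\eta^2/(40000\ln n)$. On any metric space of $n$ points, every $(\epsilon,\delta)$-Lipschitz private mechanism is $\eta$-close to an $(\epsilon',0)$-Lipschitz private mechanism with*
$$\epsilon'=230\,\epsilon\sqrt{(\ln n)/\eta}.$$

## 5 Lower Bounds

### 5.1 Optimality for Euclidean Embeddings

Consider the mechanism that draws a direction, publishes it, and releases a noisy projection:
$$\mathcal A_{\rm proj}(x)=\Big(g,\ \frac{\langle g,x\rangle}{\sqrt{2L}}+\xi\Big),$$
where $\xi$ is independent of $g$ and has density $\frac\epsilon2e^{-\epsilon|\xi|}$. For $d\gg L$, a typical $g$ stretches some pair of vectors, but each fixed pair is stretched with probability at most $\delta$. Definition 1 asks only for the latter.

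**Proposition 8.** *The mechanism $\mathcal A_{\rm proj}$ is $(\epsilon,\delta)$-Lipschitz private on $\mathbb{R}^d$. Let $d\ge2$, and let $\mathcal X\subseteq\mathbb{R}^d$ contain a ball of radius $20\sqrt L/\epsilon$. If an $(\epsilon',0)$-Lipschitz private mechanism is $\frac1{10}$-close to $\mathcal A_{\rm proj}$ on $\mathcal X$, then*
$$\epsilon'\ge\frac{\epsilon}{80}\sqrt{d/L}.$$

A factor $\Omega(1)$ is also necessary. The mechanism $x\mapsto x_1+\xi$ has output distributions at total variation distance $1-1/e$ on two inputs at distance $2/\epsilon$, so (1) forces $\epsilon'\ge\epsilon/5$. Hence Proposition 5 is optimal on $\mathbb{R}^d$ up to a constant, even if only $\frac1{10}$-closeness is required.

### 5.2 Optimality for Arbitrary Metrics

**Proposition 9.** *Fix $\epsilon>0$. In each case below, there are a metric space of $n$ points and an $(\epsilon,\delta)$-Lipschitz private mechanism on it such that every $\frac1{10}$-close $(\epsilon',0)$-Lipschitz private mechanism obeys the stated bound.*

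(a) *For a prime $m\ge70$ and an integer $1\le\lambda<m$, take $n=2^{m^2}$ and $\delta=(\log_2n)^{-\lambda/2}$. Then $\epsilon'\ge\epsilon\sqrt{\log_2n}/(100\lambda)$.*

(b) *For any $\delta$ and any integer $70\le s\le1/\delta$, take $\log_2n=8\lceil2L\rceil s^2$. Then $\epsilon'\ge\epsilon s/100=\Omega(\epsilon\sqrt{(\log n)/L})$.*

For fixed $\lambda\ge3$ and large $m$, part (a) matches Proposition 7 with $\eta=\frac1{10}$.

### 5.3 Performance on Mean Estimation

Suppose that $N$ users hold vectors in the unit ball of $\mathbb{R}^d$. Each sends one $(\epsilon,\delta)$-Lipschitz private message, using independent randomness, and a server estimates the average vector. Proposition 5 transfers a lower bound for pure mechanisms to approximate ones, with the correct dependence on $\delta$.

**Corollary 10.** *For $0<\epsilon\le1$ and $0\le\delta\le c/(Nd)^4$, the minimax mean squared error is*
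$$\Theta\Big(\min\Big\{1,\ \frac{d\,\min\{d,\ln(1/\delta)\}}{N\epsilon^2}\Big\}\Big),$$
*where $\ln(1/0)=\infty$.*

## 6 Concluding Remarks

For Euclidean embeddings, the slack $\delta$ is worth a factor $\Theta(1+\sqrt{d/\log(1/\delta)})$ in $\epsilon$, and random projection extracts all of that value. For arbitrary vocabularies the factor is $O(\sqrt{\log n})$ at constant closeness.

Our conversions are information-theoretic. They use the output distributions on all inputs, and we do not claim that they are efficient. For arbitrary metrics and very small $\delta$, a gap remains between the lower bound $\sqrt{(\log n)/L}$ and the upper bound $\min\{\sqrt{\log n},\,1+(\log n)/L\}$. We also do not know the best dependence on $\eta$ in Proposition 7.

# Supplementary Material

## A Missing Details from Section 3

**Proof of Claim 3.** The integrals $\int q_y$ lie in $(0,2)$ for $y\in Y$. Smoothness gives $\int q_x\le e^{\kappa\rho(x,x')}\int q_{x'}$ for all $x,x'$. Hence all the integrals are positive and finite, and the normalized mechanism $\mathcal B$ is $(2\kappa,0)$-Lipschitz private.

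For $y\in Y$, normalization changes $q_y$ by $|1-\int q_y|\le\gamma$ in $L_1$. Thus $\mathrm{TV}(\mathcal A(y),\mathcal B(y))\le\gamma$. By maximality, every $x\in\mathcal X$ is within $r_0$ of some $y\in Y$. Applying (1) to both mechanisms adds at most $(\epsilon+2\kappa)r_0+\delta\le12a_0+\delta$. □

**Proof of Lemma 4.** We first bound the missing mass. We have $q_x\ge\tilde p_x$. For each $z$, the event $\nu(z)\le\mathrm{med}_{j,x}(z)$ has $\mu_{j,x}$-probability at least $1/2$. Therefore, pointwise,
$$(p_x-q_x)_+\le\sum_{j=1}^J(p_x-e^{a_j}\mathrm{med}_{j,x})_+\le2\sum_{j=1}^J\mathbb E_{\mu_{j,x}}(p_x-e^{a_j}\nu)_+ .\tag{2}$$

Next consider the excess $(q_x-p_x)_+=\sup_{y\in Y}(e^{-\kappa\rho(x,y)}\tilde p_y-p_x)_+$. The point $y=x$ contributes zero, and every other $y$ has $\rho(x,y)>r_0$. Suppose that $r_{j-1}<\rho(x,y)\le r_j$ with $1\le j\le J$. Then $\kappa\rho(x,y)>2a_j$, so
$$e^{-\kappa\rho(x,y)}\tilde p_y\le e^{-a_j}\mathrm{med}_{j,y}.$$
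For each $z$, the event $\nu(z)\ge\mathrm{med}_{j,y}(z)$ has probability at least $1/2$ under $\mu_{j,y}$, and hence at least $b_j$ under $\mu_{j,x}$. It follows that
$$(e^{-\kappa\rho(x,y)}\tilde p_y-p_x)_+\le e^{-a_j}(\mathrm{med}_{j,y}-e^{a_j}p_x)_+\le\frac{e^{-a_j}}{b_j}\,\mathbb E_{\mu_{j,x}}(\nu-e^{a_j}p_x)_+ .\tag{3}$$

The right side of (3) does not depend on $y$. So the excess is at most the sum of these right sides over $j$, plus $\sum_{y:\rho(x,y)>r_J}e^{-\kappa\rho(x,y)}p_y$. Add (2) and integrate. □

## B Missing Details from Section 4

We bound overlaps using the Cauchy–Schwarz inequality in the form
$$P(E)^2\le Q(E)\,\mathbb E_Q\big[(dP/dQ)^2\big].\tag{4}$$

**Proof of Proposition 5.** For $x\in\mathcal X$, the set $\{y-x:y\in\mathcal X,\ \|y-x\|\le r\}$ lies in $r\cdot\mathrm{conv}(T_x)$, so its Gaussian width is at most $rw$. Apply Theorem 2(b) to a maximal $r/2$-separated subset. This shows that every ball of radius $r$ in $\mathcal X$ is covered by at most $e^\ell$ balls of radius $r/2$ centered in $\mathcal X$, where $\ell=Cw^2$. Set
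$$\kappa=16\epsilon\big(\sqrt2+w/\sqrt L\big),\qquad a_0=\delta,\qquad J=\Big\lceil2\log_2\frac{\ell+1+L}{\delta}\Big\rceil .$$

*References.* Let $\sigma_j=2r_j/\sqrt L$. For $x\in Y$, let $W$ be the point of $Y$ nearest to $x+\sigma_jg$, with ties broken in a fixed order. It exists because $Y$ is locally finite. Let $\mu_{j,x}$ be the law of $p_W$.

*Overlap.* For the Gaussians $\mathcal N(y,\sigma_j^2I)$ and $\mathcal N(x,\sigma_j^2I)$, the second moment in (4) is $\exp(\|x-y\|^2/\sigma_j^2)$. This is at most $e^{L/4}$ when $\|x-y\|\le r_j$. We may therefore take $b_j=\delta^{1/4}/4$.

*Error at each level.* Since $x\in Y$, we have $\|W-x-\sigma_jg\|\le\|\sigma_jg\|$. Expanding the square gives $\|W-x\|\le2\sigma_j\sup_{u\in T_x}\langle g,u\rangle$. By Theorem 2(a), with probability at least $1-\delta$,
$$\epsilon\|W-x\|\le2\epsilon\sigma_j\big(w+\sqrt{2L}\big)=a_j .$$
On this event, both $D_{a_j}(p_x\|p_W)$ and $D_{a_j}(p_W\|p_x)$ are at most $\delta$. They are always at most 1, so both have expectation at most $2\delta$. Level $j$ thus contributes at most $4\delta+8\delta^{3/4}\le12\delta^{3/4}$ to Lemma 4.

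*Distant points.* A ball of radius $r_j$ in $\mathcal X$ is covered by at most $e^{(j+1)\ell}$ balls of radius $r_0/2$, each containing at most one point of $Y$. For $j>J$,
$$2a_j=2^{j+1}\delta\ge(j+1)2^{j/2}\delta\ge(j+1)(\ell+1+L).$$
Grouping the points by the condition $r_{j-1}<\|x-y\|\le r_j$ gives
$$F_x\le\sum_{j>J}e^{(j+1)\ell-2a_j}\le\sum_{j>J}e^{-(j+1)(1+L)}\le\delta .$$

Lemma 4 and Claim 3 now give a $(2\kappa,0)$-Lipschitz private mechanism that is $(12J\delta^{3/4}+14\delta)$-close to $\mathcal A$, provided this quantity is below 1. Otherwise a constant mechanism meets the same bound. Since $J=O(L+\ln(2+w))$ and $\delta^{1/4}L$ is bounded, the quantity is at most $C\sqrt\delta\ln(2+w)$. □

**Proof of Proposition 6.** Follow the preceding proof with $\ell=\ln n$ and $\kappa=32\epsilon(1+\ell/L)$. At level $j$, draw $W\in Y$ with probability proportional to $e^{-\beta_j\rho(x,W)}$, where $\beta_j=L/(8r_j)$.

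Moving $x$ by at most $r_j$ changes these probabilities by a factor of at most $e^{L/4}$, so $b_j=\delta^{1/4}/4$ is again valid. The normalizing sum is at least 1. Hence, with probability at least $1-\delta$, we have $\epsilon\rho(x,W)\le\epsilon(\ell+L)/\beta_j=a_j$. The remaining estimates are unchanged. □

**Lemma 11.** *For probability densities $p,\nu$ and $a>0$,*
$$D_a(p\|\nu)\le\tfrac2a\mathrm{KL}(p\|\nu),\qquad e^{-a/2}D_a(\nu\|p)\le\tfrac2a\mathrm{KL}(p\|\nu).$$

*Proof.* Write $\mathrm{KL}(p\|\nu)=\int\phi$, where $\phi=p\ln(p/\nu)-p+\nu\ge0$.

Where $p=e^u\nu$ with $u\ge a$, the inequality $u/2\ge\tanh(u/2)$ gives
$$\phi=p(u-1+e^{-u})\ge\tfrac u2\,p(1-e^{-u})\ge\tfrac a2(p-e^a\nu).$$
Where $\nu=e^up$ with $u\ge a$, we have $\phi=p(e^u-1-u)\ge pu^2/2$. Hence
$$\nu-e^ap\le\phi+pu\le\big(1+\tfrac2a\big)\phi\le\tfrac2ae^{a/2}\phi .$$
Points where a density vanishes follow by taking limits. Integrating proves both bounds. □

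**Proof of Proposition 7.** Put $k=\ln n$ and $a_0=\eta/50$. Let $J$ be the least integer with $a_J\ge200k/\eta$, so that $a_J<400k/\eta$. Set
$$\kappa=\epsilon\sqrt{32a_J},\qquad t_j=a_J/a_j=2^{J-j}.$$
Then $2\kappa\le230\epsilon\sqrt{k/\eta}$. For $j\ge1$ we have $t_j\le10^4k/\eta^2$, and so $t_j\delta\le1/4$.

*References.* Fix a prior $\pi$ of full support on $Y$. At level $j$ and input $x\in Y$, draw $Z_1,\dots,Z_{t_j}$ independently from $p_x$, and let
$$\nu=\sum_{v\in Y}\pi(v\mid Z_1,\dots,Z_{t_j})\,p_v .$$
The map from the samples to $\nu$ does not depend on $x$.

*Overlap.* Let $\rho(x,y)\le r_j$, $s=\epsilon r_j$ and $t=t_j$. Our parameters give $ts^2=a_j/2$. Apply Theorem 1 to $P=\mathcal A(y)$ and $Q=\mathcal A(x)$. The ratio $f=dP'/dQ'$ has mean 1 under $Q'$ and satisfies $(f-e^s)(f-e^{-s})\le0$. Therefore
$$\mathbb E_{Q'}f^2\le2\cosh s-1\le e^{s^2}.$$
If $P^{\otimes t}(E)\ge1/2$, then $P'^{\otimes t}(E)\ge1/2-t\delta\ge1/4$. By (4),
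$$Q^{\otimes t}(E)\ge(1-\delta)^t\,Q'^{\otimes t}(E)\ge\tfrac34\cdot\tfrac1{16}\,e^{-ts^2}.$$
We may thus take $b_j=e^{-a_j/2}/22$. By Lemma 11, level $j$ contributes at most $(48/a_j)\,\mathbb E\,\mathrm{KL}(p_x\|\nu)$ to Lemma 4.

*Summing the levels.* Let $V\sim\pi$, and let $Z_1,Z_2,\dots$ be conditionally independent samples from $p_V$. Define the conditional mutual information
$$h_t=I(V;Z_{t+1}\mid Z_1,\dots,Z_t).$$
At level $j$, the average of $\mathbb E\,\mathrm{KL}(p_x\|\nu)$ over $x\sim\pi$ is exactly $h_{t_j}$. The chain rule gives $\sum_{t\ge0}h_t\le H(V)\le k$. By conditional independence,
$$h_t=I(V;Z_1)-I(Z_1,\dots,Z_t;Z_{t+1}),$$
which is nonincreasing in $t$ by exchangeability. Hence $\sum_{i\ge0}2^ih_{2^i}\le2k$, and
$$\sum_{j=1}^J\frac{48h_{t_j}}{a_j}=\frac{48}{a_J}\sum_{j=1}^Jt_jh_{t_j}\le\frac{96k}{a_J}.$$
Also $F_x\le ne^{-4a_J}\le e^{-3a_J}\le k/a_J$. So for every prior of full support, Lemma 4 supplies a $\kappa$-smooth family with
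$$\mathbb E_{x\sim\pi}\int|q_x-p_x|\le97k/a_J\le0.485\,\eta .\tag{5}$$

*Removing the prior.* Let $\mathcal K\subseteq\mathbb{R}^Y$ consist of the vectors that dominate $(\int|q_x-p_x|)_{x\in Y}$ coordinatewise for some $\kappa$-smooth family. Such families are closed under convex combinations, so $\mathcal K$ is convex.

Suppose that $\mathcal K$ misses $(-\infty,\eta/2]^Y$. A separating hyperplane then gives a prior $\pi_0$ under which every $\kappa$-smooth family has average error at least $\eta/2$. Under the prior $0.99\pi_0+0.01\,\mathrm{Unif}(Y)$, every such family has average error at least $0.495\eta$. This contradicts (5).

Some $\kappa$-smooth family therefore has error at most $\eta/2$ at every point of $Y$. Claim 3 gives closeness $\eta/2+12\eta/50+\delta\le\eta$. □

## C Missing Details from Section 5

An $(\epsilon',0)$-Lipschitz private mechanism $\mathcal B$ on a subset of $\mathbb{R}^d$ has densities $q_x$ such that $x\mapsto\ln q_x(z)$ is $\epsilon'$-Lipschitz for every $z$. To obtain them, take densities with respect to one fixed $\mathcal B(x_0)$ on a countable dense set of inputs, discard a null set of outputs, and extend by continuity.

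**Proof of Proposition 8.** For fixed $x,y$, we have $|\langle g,x-y\rangle|\le\sqrt{2L}\,\|x-y\|$ with probability at least $1-\delta$. For such $g$, the two Laplace densities have ratio at most $e^{\epsilon\|x-y\|}$. This proves privacy.

Let $R=20\sqrt L/\epsilon$, and let $V,V'$ be independent and uniform on a sphere of radius $R$ in $\mathcal X$. With probability $1/2$, we have $\|V-V'\|\ge\sqrt2R$. Shifting $\xi$ by $\Delta$ moves its law by $1-e^{-\epsilon|\Delta|/2}$ in total variation. With $G\sim\mathcal N(0,1)$, this gives
$$\mathbb E\,\mathrm{TV}(\mathcal A_{\rm proj}(V),\mathcal A_{\rm proj}(V'))\ge\tfrac12\big(1-\mathbb Ee^{-10|G|}\big)\ge\tfrac12\Big(1-\tfrac{\sqrt{2/\pi}}{10}\Big)\ge0.46 .$$
A $\frac1{10}$-close mechanism $\mathcal B$ therefore has $\mathbb E\,\mathrm{TV}(\mathcal B(V),\mathcal B(V'))\ge0.26$.

Now suppose that $\mathcal B$ is $(\epsilon',0)$-Lipschitz private. The function $f_z(x)=\sqrt{q_x(z)}$ satisfies $\|\nabla f_z\|\le\epsilon'f_z/2$ almost everywhere on the sphere. By Theorem 2(c),
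$$\mathbb E\big(f_z(V)-f_z(V')\big)^2\le\frac{\epsilon'^2R^2}{2(d-1)}\,\mathbb E\,q_V(z)\le\frac{\epsilon'^2R^2}{d}\,\mathbb E\,q_V(z).$$
Integrate over $z$ and use $\mathrm{TV}(p,q)^2\le\int(\sqrt p-\sqrt q)^2$ with Jensen's inequality. We obtain $0.26\le\epsilon'R/\sqrt d$, which implies the claim. □

**Proof of Proposition 9.** Suppose we have $M$ words of length $m\ge70$ over an alphabet of size $Q$, any two of which agree in at most $\lambda$ positions. Their graphs are $m$-element subsets $S_1,\dots,S_M$ of a set of $mQ$ coordinates, with pairwise intersections of size at most $\lambda$.

*The metric.* Let $\mathcal X=\{0,1\}^{mQ}$. Let $\mathrm{cov}(x,y)$ be the least number of sets $S_i$ that cover the coordinates where $x$ and $y$ differ, or $\infty$ if there is no cover. This quantity obeys the triangle inequality, so
$$\rho(x,y)=\epsilon^{-1}\min\{m,\ \lambda\,\mathrm{cov}(x,y)\}$$
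is a metric.

*The mechanism.* Choose $i$ uniformly. Release $i$ and the bits of $x$ in $S_i$, each flipped independently with probability $1/(1+e)$.

Given $i$, the privacy loss between $x$ and $y$ is at most the number of coordinates of $S_i$ where they differ. This never exceeds $m$. If $\mathrm{cov}(x,y)=r<m/\lambda$, it is at most $\lambda r$ unless $S_i$ is one of the $r$ covering sets. The mechanism is therefore $(\epsilon,\,m/(\lambda M))$-Lipschitz private.

*The lower bound.* Let $E_x$ be the set of outputs whose released bits agree with $x$ in at least $0.6m$ places. By Hoeffding's inequality, the mechanism on input $x$ lands in $E_x$ with probability at least $0.9$. Let $q_x$ be the output distribution of a $\frac1{10}$-close $(\epsilon',0)$-Lipschitz private mechanism. Then $q_x(E_x)\ge1/2$.

Fix an output $z$ with index $i$, and fix the input bits outside $S_i$. The remaining $2^m$ inputs are within distance $\lambda/\epsilon$ of one another. By Hoeffding's inequality, at most a fraction $e^{-m/50}$ of them satisfy $z\in E_x$. Summing over the choices of outside bits gives
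$$\sum_xq_x(z)\mathbf 1[z\in E_x]\le e^{\epsilon'\lambda/\epsilon-m/50}\sum_xq_x(z).$$
Summing over $z$ yields $1/2\le e^{\epsilon'\lambda/\epsilon-m/50}$. As $m\ge70$, we conclude that $\epsilon'\ge\epsilon m/(100\lambda)$.

*The words.* For (a), take $Q=m$ and use the $M=m^{\lambda+1}$ polynomials of degree at most $\lambda$ over $\mathbb F_m$. Then $m/(\lambda M)\le m^{-\lambda}=\delta$.

For (b), take $\lambda=\lceil2L\rceil$, $m=\lambda s$ and $Q=8s$, and choose words greedily. Each chosen word excludes at most a fraction $\binom m\lambda Q^{-\lambda}\le(e/8)^\lambda\le e^{-\lambda}$ of all words. Thus $M\ge e^\lambda$, and $m/(\lambda M)\le s\delta^2\le\delta$. □

**Proof of Corollary 10.** *Upper bound.* The zero estimate has error at most 1. Adding noise with density proportional to $e^{-\epsilon\|z\|}$ and averaging gives error $d(d+1)/(N\epsilon^2)$.

If $\delta>0$, each user can instead send $(g,v)=\mathcal A_{\rm proj}(x)$. The vector $\sqrt{2L}\,vg$ has mean $x$ and second moment $(d+2)\|x\|^2+4dL/\epsilon^2$. Averaging gives error $O(dL/(N\epsilon^2))$.

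*Lower bound.* We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $\theta\in[-h,h]^d$ have independent coordinates with density $h^{-1}\cos^2(\pi\theta_i/(2h))$. Suppose the log-likelihood is Lipschitz in $\theta$, uniformly in the observation, and its Fisher information has trace at most $T$ almost everywhere. Then every estimator satisfies
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{T+\pi^2d/h^2}.$$

Give all users the same vector $\theta$, with $h=1/\sqrt d$. An $(\epsilon',0)$-Lipschitz private message has a score of norm at most $\epsilon'$. For $N$ independent messages we may take $T=N\epsilon'^2$, so the error is at least
$$\frac{d^2}{N\epsilon'^2+\pi^2d^2}.\tag{6}$$
This settles the case $\delta=0$.

For $\delta>0$, project the server's estimate onto the unit ball, which cannot increase its error. Replace each user's mechanism by the one from Proposition 5, for which $\epsilon'^2\le C\epsilon^2d/\min\{d,L\}$. The squared error is bounded by 4, so the replacement changes its expectation by at most
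$$CN\sqrt\delta\,\ln(2+\sqrt d)=O(\sqrt c/N).$$
Expression (6) is at least a constant multiple of the claimed rate, and that rate is at least $1/N$. Choosing $c$ small enough completes the proof. □
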